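# Factored Bandits: One Algorithm for Every Reward Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factored bandit the learner picks one of at most $K$ atomic arms in each of $L$ factors. The mean reward is a monotone function $F$ of the unknown qualities of the chosen arms. We show that one algorithm, which knows nothing about $F$ and takes $O(L)$ time per round, is nearly minimax optimal for every $F$ at every horizon. Its regret is within a factor $\tilde O(L\min\{K,L\})$ of that of the best learner who knows $F$ and has unlimited computation. This holds for Gaussian and for Bernoulli rewards, with no condition on smoothness, gaps or slopes. The proof gives an explicit formula for the minimax regret of every $F$, up to the same factor. We also show that for binary factors no algorithm can avoid a factor $\tilde\Omega(L)$, so the price of not knowing $F$ is then $\tilde\Theta(L)$.

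## 1 Introduction

We ask how much a learner in a factored bandit loses by not knowing the form of the reward function. Suppose that an advertiser chooses a headline, an image and a position. Each option has an unknown quality, and better qualities give more clicks. The qualities may add, multiply, pass through a threshold or be limited by the weakest of them. These forms are very different statistically. For a sum the minimax regret is polynomial in the number of factors, and for a minimum it is exponential.

Zimmert and Seldin [1] introduced factored bandits so that the learner would not have to commit to a form. Their algorithm TEA needs only that each factor has an arm that is best whatever the other factors play. Its guarantee carries a problem-dependent factor $\kappa$, which is unbounded over products, minima, maxima and thresholds. They suggested that this factor may reflect a difference between information and computation. They left open what can be gained by restricting the form of the reward, and what is lost by restricting time or memory.

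We answer both questions for all monotone forms at once. Knowing the form and having unlimited computation together improve the minimax regret by at most $\tilde O(L\min\{K,L\})$. The factor is polylogarithmic when the number of factors is bounded, and it is never more than $\tilde O(L^2)$, although there can be $K^L$ actions.

The reason is that one simple family of instances already captures the difficulty of a form. Give each factor only two quality levels and hide the better one among the arms at random. A learner who has not located the better arms loses some amount $\varepsilon$ per round and sees a signal of some variance $V$. It therefore suffers regret about $\varepsilon\min\{T,1/V\}$. We show that this is essentially the only obstacle to learning.

Our contributions are the following.

1. We characterize the minimax regret of every monotone form, at every horizon and up to a factor $\tilde O(L\min\{K,L\})$, as the supremum of $\varepsilon\min\{T,1/V\}$ over two-level instances.
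2. We give one algorithm that attains this bound for all forms simultaneously. It uses $O(L)$ amortized time per round and $O(KL)$ memory. Its guarantee applies to every uniformly identifiable reward function.
3. We prove that a loss of $\tilde\Omega(L)$ is unavoidable for binary factors, whatever the computational resources.

Section 2 defines the model and the complexity measure. Section 3 gives the algorithm and Section 4 the theorems. Section 5 compares them with earlier work, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Problem Setting

### 2.1 Factored bandits

The action set is $\mathcal A=\prod_{\ell=1}^L\mathcal A^\ell$, with $K_\ell=|\mathcal A^\ell|\ge2$. Let $K=\max_\ell K_\ell$ and $d=\sum_\ell K_\ell$. In round $t$ the learner plays $A_t\in\mathcal A$ and observes a fresh draw from the reward distribution of $A_t$, whose mean is $\mu(A_t)$.

**Definition 1 (uniform identifiability).** The function $\mu$ is uniformly identifiable if there is an action $a^*$ such that $\mu(a^*_\ell,a_{-\ell})\ge\mu(a)$ for all $\ell$ and all $a\in\mathcal A$.

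We fix one such $a^*$. In [1] the inequality is strict for $a_\ell\ne a_\ell^*$. We allow ties, which amounts to taking the closure of that model. The regret is

$$\operatorname{Reg}_T(\mu)=\mathbb E\sum_{t=1}^T\big(\mu(a^*)-\mu(A_t)\big).$$

We treat two noise models together, each with its own distance $\varrho$ between means.

- **Gaussian.** Means lie in $[-1,1]$, the noise is standard normal, and $\varrho(y,y')=|y-y'|$. The upper bounds hold for any 1-sub-Gaussian noise.
- **Bernoulli.** Means lie in $[0,1]$, and $\varrho(y,y')^2=(\sqrt y-\sqrt{y'})^2+(\sqrt{1-y}-\sqrt{1-y'})^2$.

The learner knows which model applies. Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(dT)$.

### 2.2 Reward forms

**Definition 2 (form).** A form is a function $F$ on $\prod_\ell Q_\ell$, with $Q_\ell\subseteq\mathbb R$, that is nondecreasing in each argument and takes admissible means as values. Its class $\mathcal M(F)$ consists of all functions

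$$\mu(a)=F\big(q_1(a_1),\dots,q_L(a_L)\big),\qquad q_\ell:\mathcal A^\ell\to Q_\ell .$$

Each such $\mu$ is uniformly identifiable, and we take $a^*_\ell$ to be an arm of highest quality. Additive, rank-1 and cascade rewards are examples, as are generalized linear rewards with an increasing link.

For a class $\mathcal M$ let

$$\operatorname{Reg}^*_T(\mathcal M)=\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal M}\operatorname{Reg}_T(\mu),$$

and write $\operatorname{Reg}^*_T(F)$ for $\operatorname{Reg}^*_T(\mathcal M(F))$. The algorithms in the infimum know the class and the horizon, and may use any amount of computation.

### 2.3 Splits

**Definition 3 (split).** A split of $\mu$ is a triple $\sigma=(u,v,p)$ with $u,v\in\mathcal A$, where $v_\ell\in\{u_\ell,a^*_\ell\}$ and $p_\ell\in[1/K_\ell,1]$ for every $\ell$. Its random action $X$ has independent coordinates, with $X_\ell=v_\ell$ with probability $p_\ell$ and $X_\ell=u_\ell$ otherwise. Its gap and dispersion are

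$$\varepsilon(\sigma)=\mu(v)-\mathbb E\mu(X),\qquad V(\sigma)=\tfrac12\,\mathbb E\,\varrho\big(\mu(X),\mu(X')\big)^2,$$

where $X'$ is an independent copy of $X$.

Uniform identifiability gives $\mu(u)\le\mu(X)\le\mu(v)$. Always $V\le1$, and in the Gaussian model $V=\operatorname{Var}\mu(X)$. For $\lambda\ge1$ define, with $1/0=\infty$,

$$\mathcal C_T(\mu;\lambda)=\sup_\sigma\ \varepsilon(\sigma)\min\Big\{T,\frac{\lambda}{V(\sigma)}\Big\},\qquad \mathcal C_T(\mu)=\mathcal C_T(\mu;1).$$

Clearly $\mathcal C_T(\mu;\lambda)\le\lambda\,\mathcal C_T(\mu)$. For a form let $\mathcal C_T(F)=\sup_{\mu\in\mathcal M(F)}\mathcal C_T(\mu)$. In the Gaussian model this is

$$\mathcal C_T(F)=\sup_{u\le v,\ p}\ \big(F(v)-\mathbb EF(X)\big)\min\Big\{T,\frac1{\operatorname{Var}F(X)}\Big\},\tag{1}$$

where $u$ and $v$ now range over quality vectors.

A split and nonempty sets $\Theta_\ell\subseteq\mathcal A^\ell$ define a *two-level instance* $\mu_\Theta$. In it, the arms in $\Theta_\ell$ act as copies of $v_\ell$ and all other arms of factor $\ell$ act as copies of $u_\ell$. Its largest mean is $\mu(v)$. Let $\langle\mu\rangle$ be the set of all two-level instances of $\mu$. If $\mu\in\mathcal M(F)$, then $\langle\mu\rangle\subseteq\mathcal M(F)$.

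## 3 Algorithm

There are two natural ways to compare atomic arms. The first randomizes all factors and compares averages, as TEA does. It tests all factors in parallel, but averaging can destroy the signal. For $\mu(a)=h\,\mathbb 1\{a=a^*\}$ with $K$ arms per factor, the averaged gap is $hK^{1-L}$. Resolving it under Gaussian noise takes order $K^{2L-1}/h^2$ rounds, while exhaustive search takes $\tilde O(K^L/h^2)$. The second way freezes all factors but one. It keeps the signal but gives up parallelism.

The Freezing Elimination Algorithm (FEA) draws the number of unfrozen factors from the harmonic distribution, and so covers everything between these extremes. It also draws the length of each phase at random, so that every time scale gets the same share of the rounds in expectation.

> **Algorithm 1: FEA**
>
> Set $\beta=2\log(3dT)$, $J=\lceil\log_2T\rceil$ and $\mathcal B^\ell=\mathcal A^\ell$ for all $\ell$.
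>
> For phases $s=1,2,\dots$, with independent draws:
>
> 1. Draw $n\in\{1,2,4,\dots,2^J\}$ with probability proportional to $1/n$.
> 2. Draw $k\in\{1,\dots,L\}$ with probability proportional to $1/k$. Draw a uniformly random set $S$ of $k$ factors.
> 3. Draw a reference action $b$ uniformly from $\mathcal B=\prod_\ell\mathcal B^\ell$.
> 4. For $n$ rounds, play $b_\ell$ in each factor $\ell\notin S$ and a fresh uniform arm of $\mathcal B^\ell$ in each factor $\ell\in S$.
> 5. For $\ell\in S$ and $x\in\mathcal B^\ell$, let $N_\ell(x)$ be the number of plays of $x$ in this phase and $\hat r_\ell(x)$ their average reward. Set
> $$I_\ell(x)=\{y:\ N_\ell(x)\,\varrho(\hat r_\ell(x),y)^2\le4\beta\}.$$
> 6. Remove from $\mathcal B^\ell$ every $x$ whose interval lies strictly below some $I_\ell(x')$.

In step 5, $y$ ranges over $\mathbb R$ in the Gaussian model and over $[0,1]$ in the Bernoulli model. An unplayed arm gets the whole range.

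Only arms that were played need processing. A phase therefore takes $O(nL)$ arithmetic and sampling operations, and the memory is $O(d)$. Restarting at powers of two removes the need to know $T$, at the cost of one more logarithmic factor.

## 4 Analysis

We first bound the regret of FEA by the complexity of splits. We then prove the corresponding lower bound and deduce optimality for every form. Finally we show that the factor between the two bounds cannot be removed.

### 4.1 Upper bound

Let $H=\sum_{k=1}^L1/k$ and $c_K=4(2+\log K)$, and set

$$\Lambda=2048\,c_KH\beta\,\min\{K,L\}\log|\mathcal A|=\tilde O\big(L\min\{K,L\}\big).$$

**Theorem 1.** For every uniformly identifiable $\mu$ and every $T$, FEA satisfies

$$\operatorname{Reg}_T(\mu)\le3(J+1)\,\mathcal C_T(\mu;\Lambda).$$

*Proof sketch.* The full proof is in Appendix B.

**Step 1.** Uniform identifiability survives freezing and averaging, so with high probability no arm of $a^*$ is removed.

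**Step 2.** A gap $g$ in a factor with $m$ active arms is detected when $n$ exceeds about $m/g^2$. This has probability about $g^2/m$. So the potential $\log|\mathcal B|$ falls at a rate $\Phi$ that is a sum of squared gaps, however rarely the reference exposes them.

**Step 3.** Uniform play on $\mathcal B$ is a mixture of splits. The harmonic choice of $k$ makes a chain rule telescope, and this shows that the average dispersion of these splits is $\tilde O(\min\{K,L\})\,\Phi$.

**Step 4.** The expected dispersion summed over all phases is therefore at most $\Lambda$. The definition of $\mathcal C_T$ turns this into a regret bound. ∎

### 4.2 Lower bound

**Theorem 2.** There is a universal $c>0$ such that for every uniformly identifiable $\mu$ and every $T$,

$$\operatorname{Reg}^*_T(\langle\mu\rangle)\ge\frac{c\,\mathcal C_T(\mu)}{\log^3(2L)}.$$

The proof, in Appendix C, compares a random two-level instance with a constant reward function. This suffices when the gap of the split is typical of its random action. When the gap comes from rare actions, we first pass to another split.

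### 4.3 Optimality for every form

**Theorem 3.** For every form $F$ and every $T$, with $\operatorname{Reg}_T$ denoting the regret of FEA,

$$\frac{c\,\mathcal C_T(F)}{\log^3(2L)}\ \le\ \operatorname{Reg}^*_T(F)\ \le\ \sup_{\mu\in\mathcal M(F)}\operatorname{Reg}_T(\mu)\ \le\ 3(J+1)\Lambda\,\mathcal C_T(F).$$

In particular, the worst-case regret of FEA on $\mathcal M(F)$ is $\tilde O(L\min\{K,L\})\cdot\operatorname{Reg}^*_T(F)$.

*Proof.* The first inequality follows from Theorem 2 and $\langle\mu\rangle\subseteq\mathcal M(F)$. The second holds by definition. The third follows from Theorem 1 and $\mathcal C_T(\mu;\Lambda)\le\Lambda\,\mathcal C_T(\mu)$. ∎

The same proof applies to any class of uniformly identifiable functions that contains the two-level instances of its members. The suboptimal arms need not be ordered.

The bounds also identify the forms with square-root regret. Let $\Gamma(F)$ be the supremum of $\varepsilon^2/V$ over splits with $V>0$. Since $\min\{T,\Lambda/V\}\le\sqrt{T\Lambda/V}$, FEA has regret $\tilde O(\sqrt{\Lambda\Gamma(F)T})$. Conversely, taking $T=\lceil1/V\rceil\le2/V$ in Theorem 2 gives

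$$\sup_T\frac{\operatorname{Reg}^*_T(F)}{\sqrt T}\ge\frac{c\sqrt{\Gamma(F)/2}}{\log^3(2L)}.$$

So whenever regret $\operatorname{poly}(K,L)\sqrt T$ is possible for a form, FEA achieves such a bound up to logarithms.

### 4.4 The price of not knowing the form

**Theorem 4.** There is a universal $c>0$ such that the following holds in both noise models, for $K=2$ and all large $L$. There are a horizon $T\le L^9$ and a finite family $\mathcal F$ of forms on $\{0,1\}^L$ such that every algorithm has

$$\sup_{\mu\in\mathcal M(F)}\operatorname{Reg}_T(\mu)\ \ge\ \frac{cL}{\log^9L}\,\operatorname{Reg}^*_T(F)$$

for some $F\in\mathcal F$. The algorithm may know $\mathcal F$ and $T$.

The construction is in Appendix D. A few key factors unlock a strong signal, and the keys become visible when a secret code is entered in a small block of other factors. A learner who knows the code has to learn only polylogarithmically many bits before the signal is unlocked. Any other learner has to learn almost $L$ bits. The main difficulty is to keep the shortcut available when an arbitrary set of factors has only high-quality arms.

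**The remaining gap.** Theorems 3 and 4 determine the price up to logarithms when $L$ is bounded and when $K=2$. When $K$ and $L$ are both large, we do not know whether the extra factor $\min\{K,L\}$ is needed.

## 5 Comparison to Prior Work

### 5.1 Factored and rank-1 bandits

TEA [1] has regret of order $\kappa\sum_{\ell,x}\log T/\Delta_\ell(x)$. Here $\Delta_\ell(x)$ is the smallest gap of arm $x$ over all references, and $\kappa$ satisfies $\mu(a^*)-\mu(a)\le\kappa\sum_\ell\Delta_\ell(a_\ell)$ for all $a$. One uninformative reference makes this bound vacuous.

The algorithms of Katariya et al. [2, 3] are specific to products of two qualities. Algorithms for unimodal bandits [4, 5] attain the optimal coefficient of $\log T$ for rank-1 rewards. These are asymptotic results whose additive terms depend on the instance. Theorem 3 holds at every horizon, but it does not give the optimal coefficient of $\log T$.

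The following three consequences are proved in Appendix E. The first two assume Gaussian noise and $K$ arms per factor.

**Rank-1 rewards.** Let $F(q)=q_1q_2$ on $[\alpha,1]^2$, with $0\le\alpha\le1/2$. Then

$$\operatorname{Reg}^*_T(F)=\tilde\Theta\Big(\min\big\{T,\ K\sqrt T,\ \sqrt{KT}+K/\alpha^2\big\}\Big).$$

Poor references thus cost only an additive term, although $\kappa$ can be of order $1/\alpha$. FEA attains this rate without knowing $\alpha$ or that the reward is a product.

**Order statistics.** Let $F$ be the $j$-th largest of $L$ qualities in $[0,1]$. Then $\mathcal C_T(F)=\Theta(\min\{T,\sqrt{K^jT}\})$, and FEA has regret $\tilde O(L\sqrt{K^jT})$ without knowing $j$.

**Bounded $\kappa$.** Suppose that $\mu(a^*)-\mu(a)\le\kappa\sum_\ell(\mu(a_\ell^*,a_{-\ell})-\mu(a))$ for all $a$, with $\kappa\ge1$. This is weaker than the condition of [1]. Then FEA has regret $\tilde O(\kappa\sqrt{dLT})$. Running an adversarial bandit algorithm in each factor also gives this rate, so FEA retains the known guarantee for this case.

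### 5.2 Unknown links and general structures

Single-index bandits assume that the reward is an unknown function of one linear index. The recent square-root bounds of Liu, Kang and Lee [6], for example, need randomly drawn arms and a positive average slope. Rajaraman et al. [7] bound the burn-in cost link by link for ridge functions on the ball. Our results need no index and no condition on slopes.

For a known class, the decision-estimation coefficient [8] bounds the minimax regret from both sides. The corresponding algorithm must be given the class, and it optimizes over distributions on all actions. Adapting to an unknown class has a polynomial cost in general, already for nested policy classes [9] and for linear models [10]. Theorem 3 shows that, for bounded $L$, adapting to all monotone forms costs only logarithms.

### 5.3 Origins of the techniques

The closest algorithmic work is by Saad, Verzelen and Carpentier [11]. They identify the best row of a matrix with totally ordered rows. By searching for informative columns, they obtain a sample complexity governed by squared $L_2$ distances between rows. This corresponds to one unfrozen factor in our setting.

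The random phase length is Levin's work investment strategy [12]. The decomposition over random subsets is the one behind Shapley effects [13]. Power-law mutation sizes appear in evolutionary algorithms [14]. Charging regret to progress follows the information-ratio method [15]. The lower bound uses a reference model as in [8], and Theorem 4 builds on the tribes function [16].

## 6 Discussion

Uniform identifiability was proposed as a way to avoid modelling the reward. We have shown that it provides nearly everything a model could provide in the minimax sense. One efficient algorithm competes with every algorithm designed for a particular form, and the minimax regret of a form can be read from two-point product distributions.

Several questions remain. The exact price of not knowing the form is open when $K$ and $L$ are both large. Our constants and logarithmic factors are large, and we make no claim about performance at small horizons. It would also be useful to know which forms admit a logarithmic price uniformly in $L$.

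## Appendix A: Auxiliary Lemmas

We write $D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance and $\operatorname{kl}$ for the relative entropy between Bernoulli laws. Recall that $D_H^2\le\mathrm{KL}$.

**Lemma 5.** In both models $\varrho$ is a metric, and $\varrho(y,y')$ grows as $y'$ moves away from $y$. For admissible means $y,y'$:

(a) $|y-y'|\le\varrho(y,y')\le2$.

(b) The reward laws with means $y$ and $y'$ satisfy $D_H^2\le\varrho(y,y')^2$.

(c) $\varrho\big(y,\frac{y+y'}2\big)\ge\frac14\varrho(y,y')$.

*Proof.* In the Gaussian model $D_H^2=2(1-e^{-(y-y')^2/8})$, and all claims are immediate.

In the Bernoulli model $\varrho=D_H$, which is a metric and dominates total variation. Both terms of $\varrho^2$ grow as $y'$ moves away from $y$. For (c), distinct $z,z'\ge0$ satisfy

$$\Big|\sqrt{\tfrac{z+z'}2}-\sqrt z\Big|=\frac{|\sqrt{z'}-\sqrt z|\,(\sqrt z+\sqrt{z'})}{2\big(\sqrt{(z+z')/2}+\sqrt z\big)}\ge\frac{|\sqrt{z'}-\sqrt z|}4 .$$

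Apply this to $(y,y')$ and to $(1-y,1-y')$. ∎

Let $\varphi(y)=y^2$ in the Gaussian model and $\varphi(y)=y\log y+(1-y)\log(1-y)$ in the Bernoulli model. For a random mean $Y$ with finitely many values put

$$\mathcal I(Y)=\mathbb E\varphi(Y)-\varphi(\mathbb EY).$$

In the Gaussian model this is $\operatorname{Var}Y$. In the Bernoulli model it is $\mathbb E\operatorname{kl}(Y,\mathbb EY)$, the mutual information between $Y$ and a reward with mean $Y$. We write $\mathcal I(Y\mid Z)$ for the same functional of the conditional law.

**Lemma 6.**

(a) If $Y'$ is an independent copy of $Y$, then $\frac12\mathbb E\varrho(Y,Y')^2\le\mathcal I(Y)$.

(b) If every value of $Y$ has probability at least $1/K$, then $\mathcal I(Y)\le c_K\,\mathbb E\varrho(Y,y)^2$ for every admissible $y$.

(c) If $X$ has independent coordinates, then $\mathcal I(\mu(X))\le\sum_\ell\mathbb E\,\mathcal I(\mu(X)\mid X_{-\ell})$.

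*Proof.* In the Gaussian model (a) is an identity, (b) holds with constant 1, and (c) is the Efron–Stein inequality. Consider the Bernoulli model.

(a) With $\psi(y)=(\sqrt y,\sqrt{1-y})$, the left side equals $\mathbb E\|\psi(Y)-\mathbb E\psi(Y)\|^2$. This is at most $\mathbb E\varrho(Y,\mathbb EY)^2\le\mathcal I(Y)$.

(b) If $dP/dQ\le K$, then $\mathrm{KL}(P\|Q)\le(2+\log K)D_H^2(P,Q)$ [17]. The likelihood ratio of $\mathrm{Ber}(Y)$ to $\mathrm{Ber}(\mathbb EY)$ is at most $K$, so $\mathcal I(Y)\le(2+\log K)\,\mathbb E\varrho(Y,\mathbb EY)^2$. The triangle inequality and convexity of $\varrho(\cdot,y)^2$ give

$$\mathbb E\varrho(Y,\mathbb EY)^2\le2\,\mathbb E\varrho(Y,y)^2+2\varrho(\mathbb EY,y)^2\le4\,\mathbb E\varrho(Y,y)^2 .$$

(c) Let $r$ be a reward with mean $\mu(X)$. By the chain rule and independence of the coordinates,

$$I(X;r)=\sum_\ell I(X_\ell;r,X_{<\ell})\le\sum_\ell I(X_\ell;r,X_{-\ell})=\sum_\ell I(X_\ell;r\mid X_{-\ell}).\qquad∎$$

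**Lemma 7.** Let $\sigma=(u,v,p)$ be a split of $\mu$ with dispersion $V$. If $\mathbb P(\mu(v)-\mu(X)\ge\gamma)\ge\pi$ for some $\gamma,\pi>0$, then

$$\operatorname{Reg}^*_T(\langle\mu\rangle)\ge\frac{\gamma\pi}8\min\Big\{T,\frac\pi{24V}\Big\}.$$

*Proof.* Independently for each $\ell$, draw a size in $\{\lfloor p_\ell K_\ell\rfloor,\lceil p_\ell K_\ell\rceil\}$ with mean $p_\ell K_\ell$, and let $\Theta_\ell$ be a uniform subset of $\mathcal A^\ell$ of that size. It is nonempty and contains each arm with probability $p_\ell$. So for every fixed action $a$, the value $\mu_\Theta(a)$ has the law of $\mu(X)$.

Choose a value $y_0$ of $\mu(X)$ with $\mathbb E\varrho(\mu(X),y_0)^2\le2V$, and fix an algorithm. Let $P$ be the joint law of $\Theta$ and the interaction with $\mu_\Theta$. Let $Q$ be the joint law when all rewards have mean $y_0$ instead. Under $Q$ the actions are independent of $\Theta$, so $\mu_\Theta(A_t)$ has the law of $\mu(X)$.

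Let $\mathcal G_t$ be generated by $\Theta$, the algorithm's random seed and the first $t$ rewards. Let $Z_t$ be the square root of the likelihood ratio of $P$ to $Q$ for these rewards, with $Z_0=1$. Let $h_t^2$ be the squared Hellinger distance between the reward laws with means $\mu_\Theta(A_t)$ and $y_0$. By Lemma 5(b), $\mathbb E_Qh_t^2\le2V$. Moreover,

$$\mathbb E_Q[Z_t\mid\mathcal G_{t-1}]=Z_{t-1}(1-h_t^2/2),\qquad\mathbb E_Q[Z_t^2\mid\mathcal G_{t-1}]\le Z_{t-1}^2 .$$

Hence

$$\mathbb E_Q[(Z_t-1)^2\mid\mathcal G_{t-1}]\le(Z_{t-1}-1)^2+Z_{t-1}h_t^2 .$$

Let $\tau$ be the first time that $|Z_t-1|>1/2$. Summing up to $\tau\wedge t$ gives $\mathbb E_Q(Z_{\tau\wedge t}-1)^2\le3Vt$, and so $Q(\tau\le t)\le12Vt$.

The event $E_t=\{\mu(v)-\mu_\Theta(A_t)\ge\gamma\}$ belongs to $\mathcal G_{t-1}$ and has $Q(E_t)\ge\pi$. Therefore

$$P(E_t)\ge\mathbb E_Q[Z_{t-1}^2\mathbb 1_{E_t}]\ge\tfrac14\big(\pi-12V(t-1)\big).$$

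This is at least $\pi/8$ whenever $t-1\le\pi/(24V)$. Summing over these $t\le T$ bounds the regret averaged over $\Theta$, and hence the worst-case regret. ∎

## Appendix B: Proof of Theorem 1

We let FEA run for $T$ complete phases. They contain the first $T$ rounds, and extra rounds only add regret.

Consider a phase that starts with $a^*\in\mathcal B$. Let $m_\ell=|\mathcal B^\ell|$ and let $X$ be uniform on $\mathcal B$. For $\ell\in S$ and $x\in\mathcal B^\ell$ define

$$M_\ell(x)=\mathbb E\big[\mu(X)\mid X_\ell=x,\ X_i=b_i\text{ for all }i\notin S\big],\qquad g_\ell(x)=\varrho\big(M_\ell(a_\ell^*),M_\ell(x)\big).$$

Uniform identifiability gives $M_\ell(a^*_\ell)\ge M_\ell(x)$. Put

$$\Phi(\mathcal B)=\mathbb E_{S,b}\sum_{\ell\in S}\frac1{m_\ell^2}\sum_{x\in\mathcal B^\ell}g_\ell(x)^2 .$$

**Step 1: good phases.** Call the phase good if, for all $\ell\in S$ and $x\in\mathcal B^\ell$,

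- $M_\ell(x)\in I_\ell(x)$, and
- $N_\ell(x)\ge n/(2m_\ell)$ whenever $n\ge8\beta m_\ell$.

Condition on $n,S,b$ and on the arms played in factor $\ell$. The rewards obtained with $x$ are then i.i.d. with mean $M_\ell(x)$. In the Gaussian model they are sub-Gaussian with variance proxy 2: the noise contributes 1, and the bounded random mean contributes 1 by Hoeffding's lemma. In the Bernoulli model they are Bernoulli, and $\varrho^2\le\operatorname{kl}$. In both cases Chernoff's bound shows that the first condition fails with probability at most $2e^{-\beta}$.

The count $N_\ell(x)$ is binomial with mean $n/m_\ell$, so the second condition fails with probability at most $e^{-\beta}$.

Let $\mathcal E_s$ be the event that phases $1,\dots,s-1$ are good. A good phase removes no arm of $a^*$. So on $\mathcal E_s$ the active set $\mathcal B_s$ at the start of phase $s$ contains $a^*$. A union bound gives

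$$\delta:=\mathbb P(\mathcal E_{T+1}^c)\le3dTe^{-\beta}=\frac1{3dT}.$$

**Step 2: total progress.** Suppose that a good phase has $n\,g_\ell(x)^2>128\beta m_\ell$. Since $g_\ell(x)\le2$, we have $n\ge8\beta m_\ell$. The intervals of $x$ and $a_\ell^*$ therefore have $\varrho$-radius at most $\sqrt{8\beta m_\ell/n}<g_\ell(x)/4$. Each contains its own mean, so they are disjoint and $x$ is removed.

Removing $r$ of $m$ arms lowers $\log m$ by at least $r/m$. Hence a good phase $s$ lowers $\log|\mathcal B|$ by at least

$$Y_s=\sum_{\ell\in S}\frac1{m_\ell}\sum_{x\in\mathcal B^\ell}\mathbb 1\{n\,g_\ell(x)^2>128\beta m_\ell\}.$$

We have $Y_s\le L$, and at most one phase is the first bad one. So

$$\sum_{s=1}^T\mathbb E[\mathbb 1_{\mathcal E_s}Y_s]\le\log|\mathcal A|+L\delta\le\log|\mathcal A|+\tfrac16 .$$

For every $z\ge1$ we have $\mathbb P(n>z)\ge\frac14(\frac1z-\frac1T)$. This is trivial for $z\ge T$. For $z<T$, the smallest power of two above $z$ is at most $\min\{2z,2^J\}$, and it is drawn with probability at least $1/(4z)$.

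Apply this with $z=128\beta m_\ell/g_\ell(x)^2$. On $\mathcal E_s$ it gives

$$\mathbb E[Y_s\mid\text{earlier phases}]\ge\frac{\Phi(\mathcal B_s)}{512\beta}-\frac L{4T}.$$

Since $\frac16+\frac L4\le L\log2\le\log|\mathcal A|$, we obtain

$$\sum_{s=1}^T\mathbb E[\mathbb 1_{\mathcal E_s}\Phi(\mathcal B_s)]\le1024\,\beta\log|\mathcal A|.\tag{2}$$

**Step 3: progress controls dispersion.** Fix $\mathcal B\ni a^*$. Draw $U_\ell$ independently and uniformly from $\mathcal B^\ell\setminus\{a^*_\ell\}$, with $U_\ell=a_\ell^*$ if $m_\ell=1$. Then $\sigma_U=(U,a^*,(1/m_\ell)_\ell)$ is a split. After averaging over $U$, its random action $X$ is uniform on $\mathcal B$. Define

$$\varepsilon(\mathcal B)=\mathbb E\,\varepsilon(\sigma_U)=\mu(a^*)-\mathbb E\mu(X),\qquad V(\mathcal B)=\mathbb E\,V(\sigma_U).$$

We claim that

$$V(\mathcal B)\le2c_KH\min\{K,L\}\,\Phi(\mathcal B).\tag{3}$$

By Lemma 6(a), $V(\mathcal B)\le\mathbb E\,\mathcal I(\mu(X)\mid U)$. We bound the right side in two ways.

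*The bound with $K$.* Jensen's inequality gives $\mathbb E\,\mathcal I(\mu(X)\mid U)\le\mathcal I(\mu(X))$. Let

$$f_j=\mathbb E\,\varphi\big(\mathbb E[\mu(X)\mid R,X_R]\big),$$

where $R$ is a uniform set of $j$ factors, independent of $X$. Then $\mathcal I(\mu(X))=f_L-f_0$.

Condition on $|S|=k$ and choose $\ell$ uniformly in $S$. The sets $S^c$ and $S^c\cup\{\ell\}$ are uniform of sizes $L-k$ and $L-k+1$. So, with $\mathcal I$ taken over $X_\ell$ alone,

$$\mathbb E_{S,\ell,b}\,\mathcal I(M_\ell(X_\ell))=f_{L-k+1}-f_{L-k}.$$

The size $k$ has probability $1/(kH)$, and $S$ then has $k$ members. Hence the sum telescopes:

$$\mathbb E_{S,b}\sum_{\ell\in S}\mathcal I(M_\ell(X_\ell))=\frac1H\sum_{k=1}^L(f_{L-k+1}-f_{L-k})=\frac{\mathcal I(\mu(X))}H .$$

Lemma 6(b) with $y=M_\ell(a^*_\ell)$ gives $\mathcal I(M_\ell(X_\ell))\le c_Km_\ell^{-1}\sum_xg_\ell(x)^2$. Since $m_\ell\le K$, we get $\mathcal I(\mu(X))\le c_KHK\,\Phi(\mathcal B)$.

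*The bound with $L$.* Apply Lemma 6(c) conditionally on $U$. Factors with $m_\ell=1$ contribute zero. For the others, given $U$ and $X_{-\ell}$, the coordinate $X_\ell$ equals $a^*_\ell$ with probability $1/m_\ell$ and $U_\ell$ otherwise. Lemma 6(b) with $y=\mu(U_\ell,X_{-\ell})$ gives

$$\mathbb E\,\mathcal I(\mu(X)\mid U)\le c_K\sum_\ell\frac1{m_\ell}\,\mathbb E\,\varrho\big(\mu(a_\ell^*,X_{-\ell}),\mu(U_\ell,X_{-\ell})\big)^2 .$$

The arm $U_\ell$ is independent of $X_{-\ell}$ and takes each value with probability at most $2/m_\ell$. So the right side is at most

$$2c_K\sum_\ell\mathbb E_b\Big[\frac1{m_\ell^2}\sum_xg_\ell(x)^2\ \Big|\ S=\{\ell\}\Big].$$

Each singleton $S$ has probability $1/(HL)$, so this is at most $2c_KHL\,\Phi(\mathcal B)$. This proves (3).

**Step 4: the regret.** By (2) and (3),

$$\sum_{s=1}^T\mathbb E[\mathbb 1_{\mathcal E_s}V(\mathcal B_s)]\le\Lambda .$$

Write $C=\mathcal C_T(\mu;\Lambda)$. Every split satisfies $\varepsilon\le C(1/T+V/\Lambda)$. This inequality is linear in $(\varepsilon,V)$, so it also holds for $\varepsilon(\mathcal B)$ and $V(\mathcal B)$. Therefore $\sum_s\mathbb E[\mathbb 1_{\mathcal E_s}\varepsilon(\mathcal B_s)]\le2C$.

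Given the earlier phases and $n$, each action of phase $s$ is uniform on $\mathcal B_s$. Also $\mathbb En\le J+1$. With $G_{\max}=\mu(a^*)-\min_a\mu(a)$, it follows that

$$\operatorname{Reg}_T(\mu)\le(J+1)\sum_{s=1}^T\mathbb E[\mathbb 1_{\mathcal E_s}\varepsilon(\mathcal B_s)]+\delta TG_{\max}.\tag{4}$$

The last term is at most $G_{\max}/(6L)$. To absorb it, walk from a worst action to $a^*$ one coordinate at a time. Some step, from $u$ to $v$, gains at least $G_{\max}/L$. The split $(u,v,p)$ with all $p_\ell=1/2$ has $\varepsilon\ge G_{\max}/(2L)$ and $V\le1\le\Lambda$. So $C\ge G_{\max}/(2L)$, and

$$\operatorname{Reg}_T(\mu)\le2(J+1)C+C/3\le3(J+1)C.\qquad∎$$

## Appendix C: Proof of Theorem 2

Fix a split $(u,v,p)$ with gap $\varepsilon>0$ and dispersion $V$. Then $V>0$, because $X=v$ has positive probability. Let $G=\mu(v)-\mu(X)$, which is nonnegative and has mean $\varepsilon$.

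**Case 1: $\mathbb E[G\,\mathbb 1\{G\le4\varepsilon\}]\ge\varepsilon/2$.** Then $\varepsilon/2\le\varepsilon/4+4\varepsilon\,\mathbb P(G\ge\varepsilon/4)$. Lemma 7 applies with $\gamma=\varepsilon/4$ and $\pi=1/16$, and gives a constant multiple of $\varepsilon\min\{T,1/V\}$.

**Case 2: $\mathbb E[G\,\mathbb 1\{G>4\varepsilon\}]>\varepsilon/2$.** Let $X'$ be an independent copy of $X$, with gap $G'$. By Markov's inequality $\mathbb P(G'\le2\varepsilon)\ge1/2$. If $G>4\varepsilon$ and $G'\le2\varepsilon$, then $\mu(X')$ lies above the midpoint of $\mu(X)$ and $\mu(v)$. Lemma 5(c) therefore gives

$$2V\ge\tfrac1{32}\,\mathbb E\big[\varrho(\mu(X),\mu(v))^2\,\mathbb 1\{G>4\varepsilon\}\big].$$

Compare this with the assumption of Case 2. There must be a value $x$ of $X$ for which $D=\mu(v)-\mu(x)$ and $\rho=\varrho(\mu(x),\mu(v))$ satisfy

$$D>4\varepsilon,\qquad\frac D{\rho^2}\ge\frac\varepsilon{128V}.\tag{5}$$

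Set $x^0=v$. Obtain $x^{i+1}$ from $x^i$ by replacing each coordinate by that of $x$, independently with probability $1/2$. Wherever $x^i$ differs from $x$ it agrees with $a^*$. So $(x,x^i,\frac12)$ is a split, and given $x^i$ its random action is $x^{i+1}$. All values $\mu(x^i)$ lie in $[\mu(x),\mu(v)]$.

Let $r=\lceil\log_2(2L)\rceil$. Then $\mathbb P(x^r\ne x)\le L2^{-r}\le1/2$, and so

$$\sum_{i=0}^{r-1}\mathbb E\,\varepsilon(x,x^i,\tfrac12)=\mu(v)-\mathbb E\mu(x^r)\ge D/2 .$$

Hence one of these splits has gap at least $D/(2r)$. The shortfall of its random action lies in $[0,D]$, so it is at least $D/(4r)$ with probability at least $1/(4r)$. The dispersion of this split is at most $\rho^2/2$. Lemma 7 gives

$$\operatorname{Reg}^*_T(\langle\mu\rangle)\ge\frac D{128r^2}\min\Big\{T,\frac1{48r\rho^2}\Big\}.$$

By (5) this is at least a constant multiple of $r^{-3}\varepsilon\min\{T,1/V\}$.

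Taking the supremum over splits completes the proof. ∎

## Appendix D: Proof of Theorem 4

Notation in this appendix is local, and $L$ is sufficiently large.

**Step 1: the forms.** Let $w$ be the largest integer with $21w2^w+20w\le L$. Put

$$W=2^w,\qquad k=20w,\qquad N=21wW,\qquad h=L^{-4}.$$

Then $w=\Theta(\log L)$, $W=\Theta(L/\log L)$ and $L\le W^2$.

The forms depend on $N+k$ binary qualities, which we collect in a vector $x$. The remaining factors are ignored. There are $W$ *blocks*, indexed by $\{0,1\}^w$. Block $j$ has $w$ *trigger* bits and a *code* $z_j\in\{0,1\}^k$. The last $k$ bits are the *keys* $y$. We write $|\cdot|$ for the number of ones.

A block is *live* if all its trigger bits are zero. For a secret $\omega\in\{0,1\}^k$ define

$$\psi_\omega(x)=\begin{cases}0&\text{if at least two blocks are live,}\\ 1+(k+1)|z_j|+\mathbb 1\{z_j=\omega\}\,|y|&\text{if only block } j\text{ is live,}\\ \bar\psi:=(k+1)^2+1&\text{if no block is live.}\end{cases}$$

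This function is nondecreasing. Raising a trigger bit can only shrink the set of live blocks, and the middle value lies in $[1,\bar\psi-1]$. Raising a code bit of the only live block adds $k+1$ and removes at most $k$. Raising a key bit removes nothing.

Call $x$ *heavy* if its $N$ block bits contain at least $N/2+W/8$ ones. Call it *open* if it is heavy or $|y|=k$. Define

$$F_\omega(x)=\tfrac14+h\,\psi_\omega(x)+hL\,|x|\,\mathbb 1\{x\text{ is open}\}+\tfrac14\,\mathbb 1\{x\text{ is all ones}\}.$$

Every term is nondecreasing, and the two middle terms sum to at most $2hL^2$. So $F_\omega$ is a form with values in $[1/4,3/4]$. On this range, in both noise models, reward laws whose means differ by $\Delta$ have relative entropy at most $6\Delta^2$.

Let $\mathcal F=\{F_\omega:\omega\in\{0,1\}^k\}$ and set

$$\xi=\frac W{1344\,w},\qquad T=\Big\lfloor\frac\xi{48h^2\bar\psi^2}\Big\rfloor=\Theta\Big(\frac L{h^2\log^6L}\Big).$$

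Note that $T\le L/h^2=L^9$. By Hoeffding's inequality, a sum of $N$ independent bits deviates from its mean by at least $W/8$ in a given direction with probability at most

$$\exp\big(-2(W/8)^2/N\big)=e^{-2\xi}.\tag{6}$$

**Step 2: with $\omega$ known, the regret is $O(h^{-2}\log^3L)$.** In an instance of $\mathcal M(F_\omega)$, call a factor *low* if both its arms have quality 0, *high* if both have quality 1, and *free* otherwise.

If one of the $N+k$ factors is low, the last term of $F_\omega$ vanishes on all actions. Every algorithm then has regret at most $2hL^2T\le h^{-2}$. So assume that none is low.

To *evaluate* an action, play it $O(h^{-2}\log L)$ times. This estimates its mean within $h/3$ with probability at least $1-L^{-20}$. Open actions have mean at least $1/4+hL$. The others have mean $1/4+h\psi_\omega$, where $\psi_\omega$ is an integer below $L$. So an accurate evaluation shows whether the action is open, and otherwise returns $\psi_\omega$ exactly.

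One open action suffices to finish. At an open action, switching a free factor changes the mean by at least $hL$, in favour of the arm of quality 1. Indeed, the third term of $F_\omega$ changes by at least this amount, and no other term moves in the opposite direction. Playing the open action and each of its neighbours $O((hL)^{-2}\log L)$ times therefore identifies an optimal action with probability at least $1-L^{-20}$. This takes $O(h^{-2})$ rounds, after which the learner commits.

To find an open action, the learner repeats the following attempt. It stops searching as soon as an evaluated action is open, and it abandons an attempt in which a step cannot be carried out.

1. Evaluate two independent uniform actions $a$ and $a'$. Continue if $a$ has exactly one live block, say $j$, and $a'$ has none.
2. For each $i\le w$, evaluate the action that follows $a$ on the blocks whose index has $i$-th bit one, and follows $a'$ elsewhere. Its value of $\psi_\omega$ is below $\bar\psi$ exactly when the $i$-th bit of $j$ is one. This identifies $j$.
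3. Starting from $a$, switch each code factor of block $j$ separately and evaluate. If these factors are free, the sign of each change shows which arm has quality 1. Set the code of block $j$ to $\omega$.
4. From this action, switch each key factor separately and evaluate. Keep the switches that raise $\psi_\omega$, and evaluate the result.

Call a block *clean* if all its factors are free. If the live block in item 1 is clean, the final action has all keys equal to one and is open.

Assume that the evaluations are accurate. We show that an attempt succeeds with probability at least $1/32$.

Suppose first that at least $W/2$ blocks are clean. Under a uniform action, blocks are live independently. Each is live with probability at most $1/W$, with equality for clean blocks. So $a'$ has no live block with probability at least $(1-1/W)^W\ge1/4$. The action $a$ has exactly one live block, and that block is clean, with probability at least $\frac12(1-1/W)^{W-1}\ge1/8$.

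Otherwise more than $W/2$ blocks contain a high factor. The block bits of $a$ then have expected sum at least $N/2+W/4$. By (6), $a$ itself is open with probability at least $1/2$.

Thus $O(\log L)$ attempts, each with $O(\log L)$ evaluations, make the total failure probability at most $L^{-18}\le1/T$. Hence

$$\operatorname{Reg}^*_T(F_\omega)=O(h^{-2}\log^3L).\tag{7}$$

**Step 3: with $\omega$ unknown, the regret is at least $T/8$.** Fix an algorithm. Draw $\omega$ uniformly. Make every factor free, and choose its arm of quality 1 uniformly and independently. Let $O$ be the event that an open action is played in the first $T$ rounds.

Let $P$ be the joint law of the hidden variables and the interaction. Define $P_1,P_2,P_3$ by replacing the mean reward as follows.

- Under $P_1$ it is $1/4+h\psi_\omega$.
- Under $P_2$ it is the same, with the term $\mathbb 1\{z_j=\omega\}|y|$ deleted.
- Under $P_3$ it is $1/4$.

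The means under $P$ and $P_1$ agree on all actions that are not open. So $P(O)=P_1(O)$.

Under $P_2$, the interaction and the qualities of the block factors are jointly independent of $\omega$ and of the qualities of the key factors. So in each round, the probability that there is a unique live block and its code is $\omega$ is at most $2^{-k}$. By the chain rule,

$$\mathrm{KL}(P_2\|P_1)\le6Th^2k^22^{-k}=o(1).$$

Pinsker's inequality gives $P_1(O)\le P_2(O)+o(1)$. By the same independence, the $P_2$-probability of ever playing an action with $|y|=k$ is at most $T2^{-k}\le L^9W^{-20}=o(1)$.

It remains to bound the probability of the event $E$ that a heavy action is played. Under $P_3$ the actions are independent of the qualities. So (6) gives $P_3(E)\le Te^{-2\xi}\le e^{-\xi}$. Also $\mathrm{KL}(P_2\|P_3)\le6Th^2\bar\psi^2\le\xi/8$. By data processing,

$$P_2(E)\le\frac{\mathrm{KL}(P_2\|P_3)+\log2}{\log(1/P_3(E))}\le\frac18+o(1).$$

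Altogether $P(O)\le1/2$. Outside $O$, every round has regret at least $1/4$. So some $\omega$ and some instance of $\mathcal M(F_\omega)$ give regret at least $T/8$. Comparing with (7) proves the theorem. ∎

## Appendix E: Proofs for the Examples

**Rank-1 rewards.** For a split in (1), let $\bar x_i=\mathbb EX_i\ge\alpha$ and $e_i=v_i-\bar x_i$. Since $X_i=v_i$ with probability at least $1/K$, we have $\operatorname{Var}X_i\ge e_i^2/K$. By independence,

$$\varepsilon=e_1\bar x_2+e_2\bar x_1+e_1e_2,\qquad V\ge\frac{e_1^2\bar x_2^2+e_2^2\bar x_1^2}K+\frac{e_1^2e_2^2}{K^2}.$$

Hence $e_1\bar x_2+e_2\bar x_1\le\sqrt{2KV}$ and $e_1e_2\le\min\{K\sqrt V,\ KV/(2\alpha^2)\}$. Together with $\varepsilon\le1$, this gives the upper bound on $\mathcal C_T(F)$.

For the lower bound take $p_1=p_2=1/K$ and consider two splits.

- Let $u=(1-z,1)$ and $v=(1,1)$ with $z=\min\{1/2,\sqrt{K/T}\}$. Then $\varepsilon\ge z/2$ and $V\le1/T$, which gives order $\min\{T,\sqrt{KT}\}$.
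- Let $u=(\alpha,\alpha)$ and $v=(\alpha+z,\alpha+z)$ with $z^2=\min\{1/4,K/\sqrt T\}$. Then $\varepsilon\ge z^2/4$ and $V\le4z^2\alpha^2/K+3/T$, which gives order $\min\{T,K\sqrt T,K/\alpha^2\}$.

Theorem 3 with $L=2$ completes the proof.

**Order statistics.** With probability at least $K^{-j}$, the action $X$ agrees with $v$ on the $j$ largest coordinates of $v$, and then $F(X)=F(v)$. So $V\ge K^{-j}\varepsilon^2$ and $\Gamma(F)\le K^j$. This gives the upper bounds on $\mathcal C_T(F)$ and on the regret.

For the lower bound let $u=0$ and $p_\ell=1/K$. Let $v$ have $j$ coordinates equal to $z=\min\{1,\sqrt{K^j/T}\}$ and the rest zero. Then $\varepsilon\ge z/2$ and $V\le1/T$.

**Bounded $\kappa$.** For $X$ uniform on $\mathcal B$, let $D_\ell=\mathbb E[\mu(a^*_\ell,X_{-\ell})-\mu(X)]$. Each factor belongs to $S$ with probability $\sum_k\frac1{kH}\cdot\frac kL=\frac1H$. Lemma 5(a) and Jensen's inequality give $\Phi(\mathcal B)\ge H^{-1}\sum_\ell D_\ell^2/m_\ell$. By the Cauchy–Schwarz inequality,

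$$\varepsilon(\mathcal B)\le\kappa\sum_\ell D_\ell\le\kappa\sqrt{dH\,\Phi(\mathcal B)}.$$

Substituting this in (4) and using (2) yields

$$\operatorname{Reg}_T(\mu)\le32(J+1)\,\kappa\sqrt{dH\beta\,T\log|\mathcal A|}+1=\tilde O\big(\kappa\sqrt{dLT}\big).\qquad∎$$
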